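# An Exponential Coupling with Gaussian Chaos for Bounded U-statistics of Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A U-statistic of order two in independent variables, with arbitrary bounded kernels, can be coupled with its Gaussian chaos so that the difference obeys only the Poisson-type terms of the Bernstein and Giné–Latała–Zinn inequalities. The constant is universal and the exponents are optimal. There is no logarithmic loss and no spectral assumption. The same holds for double Poisson integrals of bounded kernels.

## 1. Introduction

Let $U$ be a degenerate U-statistic of order two, built on independent variables and bounded kernels. Giné, Latała and Zinn [12] proved that for $u\ge1$, outside an event of probability $e^{-u}$, $|U|$ is at most a universal multiple of

$$C\sqrt u+Du+Bu^{3/2}+Au^2. \tag{1.1}$$

Here $C$ is the standard deviation, $D$ is an operator norm, $B$ measures the effect of one observation, and $A$ bounds the kernels. Adamczak [1] extended this to all orders. Houdré and Reynaud-Bouret [13] gave a martingale proof with explicit constants, which are needed to calibrate statistical procedures. In [12] and [13], the first two terms of (1.1) are read as the tail of a Gaussian chaos and the last two as Poisson effects. But (1.1) is only an upper bound, and it does not locate the quantiles of $U$.

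We prove that this reading is true of the random variable itself. Let $G$ be the Gaussian chaos with the same kernels. Under the quantile coupling,

$$\mathbb P\big(|U-G|>K(Bu^{3/2}+Au^2)\big)\le e^{-u}\qquad\text{for all }u\ge1, \tag{1.2}$$

where $K$ is a universal constant, which we do not compute. Neither $C$, $D$ nor the sample size appears. Thus, up to this error, the tail of $U$ is that of $G$ from both sides, with the exact constants of $G$. A bounded linear part is also allowed (Theorem 3.6). For $n$ i.i.d. observations and a symmetric degenerate kernel bounded by one, the rate in every Wasserstein distance is $n^{-1/2}$, uniformly in the kernel.

For sums of independent variables, such couplings go back to Komlós, Major and Tusnády [15]. The linear analogue of (1.2) is due to Rio [22]; see also Bobkov [3] and Bonis [4]. For degenerate U-statistics, the sharp rates we know of concern a fixed kernel and the Kolmogorov distance, with constants depending on the spectrum. These are the results of Bentkus and Götze [2] and of Liu, Liu, Shao, Shi and Xu [18]. Lindeberg's method [23], [19] is uniform in the kernel, but gives only $n^{-1/6}$ in the Wasserstein distance; recent work in this direction includes [5] and [14]. The bounds of [10] and [11] have a normal target, and so also pay for the distance from $G$ to normality.

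We interpolate between $U$ and $G$ and bound the speed of the quantiles, in the manner of [17] and [4]. Two ingredients make the bound sharp. The first is a Stein identity for arbitrary laws whose correction terms are centered at every order. It takes the place of the auxiliary uniform variable used for the simple random walk by Chatterjee [7]. The second is an integration by parts that remains valid near the critical points of a quadratic form. It treats large and small eigenvalues differently, an idea familiar from, for example, [9].

## 2. Background

Let $T_1,\dots,T_n$ be independent real random variables with laws $\mu_i$, and let

$$U=\sum_i g_i(T_i)+\sum_{j<i}g_{i,j}(T_i,T_j). \tag{2.1}$$

The kernels are bounded Borel functions with $\mathbb Eg_i(T_i)=\mathbb Eg_{i,j}(t,T_j)=\mathbb Eg_{i,j}(T_i,t)=0$ for all $t$. By Hoeffding's decomposition, every centered U-statistic of order two with bounded kernels has this form. Put $g_{j,i}(s,t)=g_{i,j}(t,s)$, $g_{i,i}=0$, and

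$$A_1=\max_i\|g_i\|_\infty,\quad A=\max_{i,j}\|g_{i,j}\|_\infty,\quad B^2=\sup_{i,t}\sum_j\mathbb Eg_{i,j}(t,T_j)^2,\quad C^2=\mathbb EU^2 .$$

Let $H$ be the self-adjoint operator on $\bigoplus_iL_2(\mu_i)$ with kernel $(g_{i,j})$. Our $B$ is within a factor $\sqrt2$ of that of [13], and $\|H\|\le2D$. We write

$$b(q)=A_1+\sqrt q\,B+qA,\qquad \beta=b(1),$$

and assume $\beta>0$. Note that $b(jq)\le jb(q)$ for $j\geq1$.

To define $G$, expand the kernels in orthonormal bases $(\psi_{i,k})_k$ of the centered functions of $L_2(\mu_i)$, and replace the $\psi_{i,k}(T_i)$ in (2.1) by independent standard normal variables. When $g_i=0$, $G$ has the law of $\frac12\sum_k\lambda_k(\zeta_k^2-1)$, where the $\lambda_k$ are the eigenvalues of $H$.

Throughout, $\zeta,\zeta',\zeta_k$ are standard normal variables and $\xi,\xi'$ are standard normal vectors, independent of each other and of the sample. The letter $K$ denotes universal constants. If $Q_Y$ is the quantile function of $Y$, the *quantile coupling* of $Y$ and $Y'$ is the pair $(Q_Y,Q_{Y'})$ on $(0,1)$. It attains the Wasserstein distance $W_p(Y,Y')$ for every $p\geq1$.

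**Reduction to finite dimension.** Averaging the kernels over finite partitions does not increase $A_1$, $A$ or $B$, and it approximates $U$ and $G$ in $L_2$. Quantile functions then converge almost everywhere, so bounds such as (1.2) pass to the limit. In proving them we may therefore assume that each $T_i$ takes finitely many values.

Let $X_i=(\psi_{i,k}(T_i))_k$, viewed as the $i$-th block of $\mathbb R^N$, and let $X=\sum_iX_i$. This vector is centered with identity covariance, and

$$U=f(X),\qquad G=f(\xi),\qquad f(z)=\langle\ell,z\rangle+\tfrac12\langle Hz,z\rangle .$$

The diagonal blocks of $H$ vanish, and $C^2=|\ell|^2+\frac12\|H\|_{HS}^2$. For all possible values $v,v'$ of the $X_i$,

$$|\langle\ell,v\rangle|\le A_1,\qquad |Hv|\le B,\qquad |\langle Hv,v'\rangle|\le A. \tag{2.2}$$

Integration in $X_i$ alone is denoted by $\mathbb E_i$.

We use three known inequalities, valid for $k\ge2$. By [12], decoupling [8] and Bernstein's inequality,

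$$\|U\|_k\le K\big(\sqrt k\,C+k\|H\|+kb(k)\big). \tag{2.3}$$

The same bound without the last term holds for any centered Gaussian quadratic polynomial with variance $C^2$ and Hessian $H$. Next, Rosenthal's inequality [20] states that for independent centered $a_i$,

$$\Big\|\sum a_i\Big\|_k\le K\sqrt k\Big(\sum\mathbb Ea_i^2\Big)^{1/2}+Kk\Big(\sum\mathbb E|a_i|^k\Big)^{1/k}. \tag{2.4}$$

Finally, by hypercontractivity, the Hermite polynomials satisfy $\|\mathrm{He}_r(\zeta)\|_k\le k^{r/2}\sqrt{r!}$.

Call a random variable $a$ *affine* if it is the sum of a constant, a term $\langle\alpha,X\rangle$, and a linear form in the Gaussian variables. Set

$$[a]_k=|\mathbb Ea|+\sqrt{k\operatorname{Var}a}+k\max_v|\langle\alpha,v\rangle| .$$

**Lemma 2.1.** *If $x$ and $a$ are affine and $k\ge1$, then $\mathbb E(x^2|a|^k)\le(K[a]_k)^k\,\mathbb Ex^2$.*

**Proof.** Scale so that $[a]_k=k$. Then $\mathbb Ee^{\pm a}\le e^{2k}$. Under the probability $\tilde{\mathbb P}$ with density proportional to $e^{\pm a}$, the blocks remain independent. Each $X_i$ acquires a density at most $e$, and the Gaussian variables are translated. If $x_i,a_i$ are the terms of $x,a$ involving $X_i$, then $|\tilde{\mathbb E}x_i|\le|\mathbb E\,x_i(e^{\pm a_i}-1)|\le2\|x_i\|_2\|a_i\|_2$. Hence

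$$\tilde{\mathbb E}x^2\le e\operatorname{Var}x+\big(|\mathbb Ex|+2\sqrt{k\operatorname{Var}x}\big)^2\le Kk\,\mathbb Ex^2 .$$

Conclude with $|a|^k\le k^k(e^a+e^{-a})$. □

We also need two decoupling inequalities with mild dependence on the degree. Their proofs combine polynomial arguments, as in [16], with random selectors and with the rotation of [21]. For a vector field $w$ on a Gaussian space, let $\delta w=\langle w(\xi),\xi\rangle-\operatorname{div}w(\xi)$, so that $\delta$ is the adjoint of the gradient.

**Lemma 2.2.** *Let $k\ge1$.*

*(a) Let $h_i(v;X)$ be a polynomial of degree at most $r$ in $(X_j)_{j\ne i}$, with $\mathbb E_ih_i(X_i;X)=0$. If $X'$ is an independent copy of $X$, then*
$$\Big\|\sum_ih_i(X_i;X)\Big\|_k\le2(r+1)^2\Big\|\sum_ih_i(X_i';X)\Big\|_k .$$

*(b) If $w$ is a polynomial field of degree at most $r$, then $\|\delta w\|_k\le(r+1)\|\langle w(\xi),\xi'\rangle\|_k$.*

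**Proof.** (a) For a set $I$ of indices, let $S_I=\sum_{i\in I}\mathbb E_{I\setminus\{i\}}h_i(X_i;X)$. It has the law of a conditional expectation of the decoupled sum. Average $S_I$ over a random set containing each index independently with probability $\epsilon$. A Hoeffding component of $h_i$ involving $j$ other blocks gets multiplied by $\epsilon(1-\epsilon)^j$. The average is therefore an $L_k$-valued polynomial in $\epsilon$ of degree at most $r+1$, whose derivative at $0$ is the undecoupled sum. Apply Markov's inequality for polynomials on $[0,1]$.

(b) The function $\Psi(\theta)=\langle w(\xi\cos\theta+\xi'\sin\theta),\,\xi'\cos\theta-\xi\sin\theta\rangle$ is a trigonometric polynomial of degree at most $r+1$, with constant $L_k$ norm. Moreover $\mathbb E(\Psi'(0)\mid\xi)=-\delta w$. Apply Bernstein's inequality for trigonometric polynomials. □

## 3. Exponential Couplings

Fix $p\ge2$. Write $Y\approx Y'$ if, for some $\kappa\le Kpb(p)$,

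$$\int_0^1(|Q_Y-Q_{Y'}|-\kappa)_+\le\kappa e^{-p}.$$

Such relations can be chained by adding the $\kappa$'s. The bound $W_p(Y,Y')\le Kpb(p)$ implies $Y\approx Y'$, because

$$(x-\kappa)_+\le\kappa(x/\kappa)^k\qquad(x\ge0,\ k\ge1). \tag{3.1}$$

Our first result compares $U$ and $G$ after a Gaussian variable has been added to both. Its size depends on $L=\log(2+C/\beta)$, and we remove it afterwards.

**Theorem 3.1.** *There are universal constants $K_0,K_1\ge1$ such that, in the finite setting above, with*
$$m=\lceil K_1(p+L)\rceil,\qquad\sigma=K_0\sqrt m\,b(m),$$
*one has $U+\sigma\zeta\approx G+\sigma\zeta$.*

Until this is proved, $K$ does not depend on $K_0$ or $K_1$. For $0<t<1$ put

$$s=\sqrt{1-t},\quad Z=sX+\sqrt t\,\xi,\quad J=\ell+HZ,\quad Y_t=f(Z)+\sigma\zeta,\quad h_r=\sigma^{-r}\mathrm{He}_r(\zeta).$$

If $v$ is a value of $X_i$, then $\langle J,v\rangle$ does not involve $X_i$, and $[\langle J,v\rangle]_k\le b(k)$ by (2.2). With $a_i=\langle J,X_i\rangle$, Lemma 2.1 gives

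$$\sum_i\mathbb E|a_i|^{k+2}\le(Kb(k))^kC^2\qquad(k\geq1). \tag{3.2}$$

Let $\mathbf X_i$ be the list made of $X_i$ and finitely many independent copies of it, and let $\mathbb E'$ integrate out the copies. An *elementary matrix of degree $r$* is a random matrix

$$\Theta=\sum_i(1-\mathbb E_i)\,\mathbb E'\big[\langle J,V_{i,1}\rangle\cdots\langle J,V_{i,r}\rangle\,V_{i,0}V_{i,0}^{\mathsf T}\big]. \tag{3.3}$$

Here $V_{i,0},\dots,V_{i,r}$ are entries of $\mathbf X_i$, possibly repeated, in positions that do not depend on $i$. A *test function* is a smooth $\phi$ such that $\phi'$ has compact support and $|\phi'|\le1$.

**Lemma 3.2.** *There are linear combinations $\Theta_r$ of elementary matrices of degree $r$, with deterministic coefficients of total absolute value at most $K^{r+1}$, such that for $K_0$ large and every test function,*
$$\Big|\frac d{dt}\mathbb E\phi(Y_t)-\sum_{r=0}^{m-1}\mathbb E\big[\phi''(Y_t)\,h_r\langle\Theta_rJ,J\rangle\big]\Big|\le\beta e^{-p}.$$

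**Proof.** Let $F=f(Z)$ and $\Phi(x)=\mathbb E\phi(x+\sigma\zeta)$. Since $\operatorname{tr}H=0$ and $|J|^2=\sum_i\mathbb E_ia_i^2$, Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\phi(Y_t)=\frac12\sum_i\mathbb E\big[(\mathbb E_ia_i^2)\Phi''(F)-s^{-1}a_i\Phi'(F)\big]. \tag{3.4}$$

Put $\theta(x)=x/(e^x-1)$ and $\varphi(x)=(1-\theta(x))/x$. Define matrices $\tau_{i,r}$ by the formal power series

$$\sum_{r\ge0}\tau_{i,r}y^r=\varphi(ya_i)X_iX_i^{\mathsf T}+\frac{\theta(ya_i)}{\mathbb E_i\theta(ya_i)}\,\mathbb E_i\big[(1-\varphi(ya_i))X_iX_i^{\mathsf T}\big].$$

The $\mathbb E_i$-mean of this series is the constant $\mathbb EX_iX_i^{\mathsf T}$. The functions $\theta$ and $\varphi$ are analytic near $0$, and $\theta(0)=1$. Expanding the denominator in a geometric series therefore writes $\tau_{i,r}$ as a combination of terms $\mathbb E'[\cdots]$ as in (3.3), of total weight at most $K^{r+1}$.

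Let $c_{i,r}=\langle\tau_{i,r}J,J\rangle$. We have $\mathbb E_ia_i=0$ and

$$\theta(x)e^x=\theta(x)+x,\qquad\varphi(x)e^x=\varphi(x)-1+(e^x-1)/x .$$

It follows that $\mathbb E_i[a_ie^{ya_i}]=\sum_ry^{r+1}\mathbb E_i[c_{i,r}e^{ya_i}]$. Substitute $s\,d/dx$ for $y$, and evaluate at $F-sa_i$, which does not involve $X_i$. For every polynomial $\Psi$ of degree at most $m+1$, this gives

$$s^{-1}\mathbb E_i[a_i\Psi'(F)]=\sum_{r<m}s^r\,\mathbb E_i[c_{i,r}\Psi^{(r+2)}(F)].$$

Take for $\Psi$ the Taylor polynomial of $\Phi$ at $F-sa_i$. By Hölder's inequality, the identity then holds for $\Phi$ up to an error $K^m\|\Phi^{(m+2)}\|_\infty\mathbb E_i|a_i|^{m+2}$. Also $\|\Phi^{(m+2)}\|_\infty\le\sigma^{-m-1}\sqrt{(m+1)!}$. By (3.2), the errors add up to at most $(K/K_0)^mC^2/\beta$, which is at most $\beta e^{-p}$ for $K_0$ large.

Insert this in (3.4), take $\Theta_r=-\frac12s^r\sum_i(1-\mathbb E_i)\tau_{i,r}$, and use $\Phi^{(r+2)}(x)=\mathbb E[\phi''(x+\sigma\zeta)h_r]$. □

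The next lemma estimates sums such as (3.3). Let $\nu$ be the sum of the laws of the $\mathbf X_i$, on the disjoint union of their ranges. If $v$ is the entry of the list $\mathbf v$ in any fixed position, then $\int vv^{\mathsf T}d\nu=\mathrm{Id}$.

A *family* assigns to each value $\mathbf v$ of each $\mathbf X_i$ an affine variable $x(\mathbf v)$ not involving $X_i$. Given $q\ge2$, call it *small* if

$$\sup_{\mathbf v}[x(\mathbf v)]_q\le3\qquad\text{and}\qquad\Big\|\int x^2d\nu\Big\|_{8q}\le Kq .$$

**Lemma 3.3.** *Let $2\le k\le4q$, and let $x,x'$ be small. Let $\omega=y_1\cdots y_r$ be a product of families, and put $\Omega=\prod_j\sup_{\mathbf v}[y_j(\mathbf v)]_{k(r+1)}$. Then*
$$\Big\|\sum_i(1-\mathbb E_i)\mathbb E'(x\omega)(\mathbf X_i)\Big\|_k+\Big\|\sum_i\mathbb E'(xx'\omega)(\mathbf X_i)\Big\|_k\le K^{r+1}q\,\Omega .$$

**Proof.** Lemma 2.1 and Hölder's inequality with weight $x^2$ give, for each $\mathbf v$,

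$$\mathbb E(x^2|\omega|^{2k})\le(K^r\Omega)^{2k}\mathbb Ex^2,\qquad\mathbb E|x\omega|^k\le(K^{r+1}\Omega)^k\mathbb Ex^2 . \tag{3.5}$$

Let $S=\int x^2d\nu$. For $j=1,2$, Hölder's inequality also gives
$$\Big(\int x^2|\omega|^jd\nu\Big)^{k/j}\le S^{k/j-1/2}\Big(\int x^2|\omega|^{2k}d\nu\Big)^{1/2}.$$
Taking expectations and using Cauchy–Schwarz, we obtain

$$\Big\|\int x^2|\omega|^jd\nu\Big\|_{k/j}\le K^{r+1}q\,\Omega^j . \tag{3.6}$$

Apply Lemma 2.2(a) to the first sum, conditionally on the Gaussian variables, and then apply (2.4) in $X'$. By (3.5) and (3.6), its norm is at most $K^{r+1}(\sqrt{kq}+kq^{1/k})\Omega$. Here $kq^{1/k}\le8q$.

Split the second sum using $1=(1-\mathbb E_i)+\mathbb E_i$. The first part has just been treated, with $x'\omega$ in place of $\omega$. The second part is at most $\int(x^2+x'^2)|\omega|\,d\nu$ in absolute value, and (3.6) applies. □

From now on, $\nabla$ and $\delta$ act on $(\xi,\zeta)$ with $X$ fixed, so that $\nabla Y_t=(\sqrt t\,J,\sigma)$. Let $p_r=\max(2,p/(r+1))$. For $r<m$ we have $p_r\le p\le(r+1)p_r\le2m$.

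**Lemma 3.4.** *Let $p\le q\le m$. There is a positive quadratic polynomial $\Gamma$ in $Z$ with*
$$|\nabla\Gamma|\le2\sqrt\Gamma,\qquad\mathbb P(\Gamma\le q/2)\le Ke^{-q/K},$$
*and with the following property. For each elementary matrix $\Theta$ of degree $r<m$, there are polynomial fields $w_1,w_2$ such that*

$$h_r\langle\Theta J,J\rangle=\big\langle\nabla Y_t,\;w_1+(q/\Gamma)w_2\big\rangle, \tag{3.7}$$

$$\|\delta w_l\|_{2p_r}+\big\||w_l|\big\|_{2p_r}\le K(K/K_0)^r\,t^{-1/2}q\,b(q),\qquad l=1,2. \tag{3.8}$$

**Proof.** *Choice of a scale.* For $\lambda>0$, set

$$R=(H^2+\lambda^2)^{-1},\qquad\Pi=H^2R,\qquad J_0=J-\Pi J=\lambda^2RJ,\qquad\Gamma=\langle RJ,J\rangle+\sigma^2/\lambda^2 .$$

The mean $\mathbb E\Gamma=\operatorname{tr}\Pi+\langle R\ell,\ell\rangle+\sigma^2/\lambda^2$ decreases from $\infty$ to $0$ as $\lambda$ increases. Choose $\lambda$ so that it equals $q$. Then $\lambda\ge\sigma/\sqrt q\ge b(q)$. Hence, for every value $v$ of an $X_i$,

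$$\|\Pi\|_{HS}^2\le q,\qquad|\Pi v|\le B/\lambda\le q^{-1/2},\qquad|J_0|^2+\sigma^2\le\lambda^2\Gamma . \tag{3.9}$$

*Concentration of $\Gamma$.* Using one extra coordinate for $\sigma/\lambda$, write $\Gamma=|z_0+MZ|^2$ with $M=R^{1/2}H$. Then $\|M\|\le1$, which gives the gradient bound. Also $|z_0|^2+\|M\|_{HS}^2=q$ and $|Mv|\le q^{-1/2}$.

After centering, $\Gamma^*=|z_0+sMX|^2$ has the form (2.1). Its parameters $A_1,B,A,C,\|H\|$ are at most $K$ times $1,q^{-1/2},q^{-1},\sqrt q,1$ respectively. Given $X$, $\Gamma-\Gamma^*$ is a Gaussian quadratic polynomial with constant mean, variance at most $4\Gamma^*+2q$, and Hessian of norm at most $2$. So (2.3) yields

$$\|\Gamma-q\|_k\le K\sqrt{kq},\qquad2\le k\le8q . \tag{3.10}$$

Markov's inequality, with $k$ a small multiple of $q$, gives the stated probability.

*The fields.* Define

$$w_1=h_r\big(t^{-1/2}\Pi\Theta(J+J_0),\,0\big),\qquad w_2=\frac{h_r\langle\Theta J_0,J_0\rangle}{q\lambda^2}\big(t^{-1/2}J_0,\,\sigma\big).$$

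Since $\Theta$ is symmetric, $\Pi J=J-J_0$ and $\langle J,J_0\rangle+\sigma^2=\lambda^2\Gamma$, these satisfy (3.7).

We claim that, for $k=4p_r$,

$$\|\langle\Theta x,y\rangle\|_k\le K(Kb(m))^rq\,b(q) \tag{3.11}$$

when $(x,y)$ is $(\Pi\xi',J)$, $(\Pi\xi',J_0)$ or $(J_0/\lambda,J_0)$.

This claim implies (3.8). Indeed, $h_r$ is independent of the other factors and $\|h_r\|_{2p_r}\le(2\sqrt m/\sigma)^r$. So (3.9), (3.10) and (3.11) bound $\|\langle w_l,(\xi',\zeta')\rangle\|_{2p_r}$ by the right side of (3.8). This norm dominates $\||w_l|\|_{2p_r}$. The fields have degree at most $2r+3$, so Lemma 2.2(b), applied given $X$, controls $\delta w_l$.

*Proof of (3.11).* Let $v$ be a value of $X_i$, and $v'$ a value of any $X_j$. We have

$$|\langle\Pi\ell,v\rangle|\le|HR\ell|\,|Hv|\le\sqrt qB,\qquad|(\mathrm{Id}-\Pi)Hv|\le B,\qquad|\langle\Pi Hv,v'\rangle|\le B/\sqrt q .$$

Hence $[\langle J_0,v\rangle]_q\le3b(q)$. Write $\langle J_0,v\rangle=y_0(v)+c(X_i,v)$, where $c$ is the term involving $X_i$. Since $\langle HX_i,v\rangle=0$,

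$$c(X_i,v)=-s\langle HX_i,\Pi v\rangle,\qquad|c|\le B|\Pi v| .$$

By (3.9) and (3.10), the families $\langle\Pi\xi',v\rangle$, $y_0/\lambda$ and $c/B$ are small. (If $B=0$ then $c=0$.) Indeed, the integrals of their squares are at most $|\Pi\xi'|^2$, $2\Gamma+2q$ and $q$ respectively.

In (3.3), the operation $\mathbb E_i$ amounts to replacing $X_i$ by a fresh copy. Expand $\langle\Theta x,y\rangle$ accordingly, and split each factor $\langle J_0,v\rangle$ as above.

The terms without $c$ form a sum of the first kind in Lemma 3.3. There $\omega$ consists of $r$ factors $\langle J,v\rangle$, each contributing at most $Kb(m)$ to $\Omega$, and one factor coming from $y$, contributing at most $K(r+2)b(q)$.

The terms with $c$ form at most six sums of the second kind. Each has a coefficient $B$ or $B^2/\lambda\le B$, and has $\Omega\le(Kb(m))^r$. This proves (3.11). □

**Proof. [Theorem 3.1]** Let $q_j=2^jp$ for $0\le j\le j_*$, where $m/2<q_{j_*}\le m$. Let $\Gamma_j$ be given by Lemma 3.4 at level $q_j$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ below $1/4$ and to $1$ above $1/2$. Put

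$$\chi_j=\chi(\Gamma_j/q_j),\qquad\pi_j=\chi_j\prod_{l<j}(1-\chi_l),\qquad\pi_*=\prod_{l\le j_*}(1-\chi_l).$$

Then $\pi_*+\sum_j\pi_j=1$. Since $|\nabla\chi_j|\le Kq_j^{-1/2}$, the functions $\pi_j$ and $\pi_jq_j/\Gamma_j$ and their gradients are bounded by $K$. They vanish outside an event of probability at most $Ke^{-q_j/K}$.

Let $\Theta$ be elementary of degree $r<m$, with fields $w_{1,j},w_{2,j}$ at level $q_j$. Set $w=\sum_j\pi_j\big(w_{1,j}+(q_j/\Gamma_j)w_{2,j}\big)$. By (3.7),

$$\mathbb E\big[\phi''(Y_t)(1-\pi_*)h_r\langle\Theta J,J\rangle\big]=\mathbb E[\phi'(Y_t)\,\delta w].$$

We use the rule $\delta(\pi w)=\pi\,\delta w-\langle\nabla\pi,w\rangle$, Cauchy–Schwarz and (3.8) to get

$$\|\delta w\|_{p_r}\le K(K/K_0)^rt^{-1/2}pb(p)\sum_{j\ge0}4^je^{-2^j/K}.$$

For the part carried by $\pi_*$, Lemma 2.2(a) and (3.2) give $\|\langle\Theta J,J\rangle\|_2\le(Kb(m))^{r+1}C$. One integration by parts in $\zeta$ then yields

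$$\big|\mathbb E[\phi''(Y_t)\pi_*h_r\langle\Theta J,J\rangle]\big|=\big|\mathbb E[\phi'(Y_t)\pi_*h_{r+1}\langle\Theta J,J\rangle]\big|\le Ke^{-m/K}(K/K_0)^{r+1}C .$$

Now choose $K_0$, and then $K_1$, large, and apply Lemma 3.2. We obtain a variable $V=\sum_{r<m}V_r$, not depending on $\phi$, such that

$$\Big|\frac d{dt}\mathbb E\phi(Y_t)-\mathbb E[\phi'(Y_t)V]\Big|\le2\beta e^{-p},\qquad\|V_r\|_{p_r}\le e^{-2(r+1)}\kappa_t,$$

where $\kappa_t=Kt^{-1/2}pb(p)$. Apply (3.1) to $|V_r|$ with threshold $e^{-(r+1)}\kappa_t$ and exponent $p_r$, and sum over $r$. This gives $\mathbb E(|V|-\kappa_t)_+\le\kappa_te^{-p}$.

The variable $Y_t$ has a smooth positive density. Its quantile function $Q_t$ is continuous in $t\in[0,1]$, and continuously differentiable in the interior. Moreover $\frac d{dt}\mathbb E\phi(Y_t)=\int_0^1\phi'(Q_t)\,\partial_tQ_t$. Therefore

$$\int_0^1\big(\phi'(Q_t)\partial_tQ_t-\kappa_t|\phi'(Q_t)|\big)\le\mathbb E(|V|-\kappa_t)_++2\beta e^{-p}\le(\kappa_t+2\beta)e^{-p}.$$

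The supremum of the left side over test functions is $\int_0^1(|\partial_tQ_t|-\kappa_t)_+$. Integrating in $t$ finishes the proof. □

To remove $\sigma\zeta$ we need the linear case. The next lemma is the bound of Rio and Bobkov [22], [3], with linear dependence on $p$. The argument is that of Bonis [4], and we include it for completeness.

**Lemma 3.5.** *Let $\Sigma=\sum a_i$ be a finite sum of independent centered variables, with variance $S^2$. If $\tau>0$ and $\sum\mathbb E|a_i|^{p+2}\le\tau^p(S^2+\tau^2)$, then $W_p(\Sigma,S\zeta)\le Kp\tau$.*

**Proof.** We have $\sum\mathbb E|a_i|^p\le\tau^{p-2}(2S^2+\tau^2)$, so $\|\Sigma\|_p\le K(\sqrt pS+p\tau)$ by (2.4). This settles the case $S\le\sqrt p\,\tau$. We may thus assume that $S=1$ and $\rho_0:=\sqrt p\,\tau\le1$.

Let $\Sigma_\rho=(\Sigma+\rho\zeta)/\sqrt{1+\rho^2}$. Then $\|\Sigma_{\rho_0}-\Sigma\|_p\le Kp\tau$. The quantiles of $\Sigma_\rho$ move with velocity $\mathbb E(\partial_\rho\Sigma_\rho\mid\Sigma_\rho)$, so

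$$W_p(\Sigma_{\rho_0},\zeta)\le\int_{\rho_0}^\infty\|\mathbb E(\zeta-\rho\Sigma\mid\Sigma_\rho)\|_p\,\frac{d\rho}{(1+\rho^2)^{3/2}} . \tag{3.12}$$

Let $d_i=a_i'-a_i$, where the $a_i'$ are independent copies. Put $\eta=(\rho\wedge1)/\sqrt p$ and $M_k=\sum_i\mathbb E(d_i^k1_{|d_i|\le\eta}\mid a_i)$. For bounded $\psi$, exchangeability gives
$$\mathbb E\,d_i1_{|d_i|\le\eta}\big[\psi(\Sigma+\rho\zeta)+\psi(\Sigma+d_i+\rho\zeta)\big]=0.$$
Expand the translation of $\zeta$ in Hermite polynomials. This shows that $2M_1+\sum_{k\ge1}M_{k+1}\mathrm{He}_k(\zeta)/(\rho^kk!)$ has conditional mean zero given $\Sigma_\rho$. So in (3.12) we may replace $\zeta-\rho\Sigma$ by

$$-\rho(\Sigma+M_1)-\sum_{k\ge1}\frac{(M_{k+1}-2\cdot1_{k=1})\,\mathrm{He}_k(\zeta)}{2\rho^{k-1}k!}. \tag{3.13}$$

We have $\sum\mathbb Ed_i^2=2$, $\sum\mathbb Ed_i^4\le K\tau^2$ and $\sum\mathbb E|d_i|^{p+2}\le(K\tau)^p$. Also $\mathbb EM_1=\mathbb EM_3=0$. Hence (2.4) gives

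$$\|\Sigma+M_1\|_p\le\frac{Kp\tau}{\rho\wedge1},\qquad\|M_{k+1}-2\cdot1_{k=1}\|_p\le K\eta^{k-1}\Big(\sqrt p\,\tau+\frac{\tau^2}{\eta^2}\Big).$$

The $L_p$ norm of (3.13) is thus at most $Kp\tau(\rho\vee1)+Kp^{3/2}\tau^2(\rho\wedge1)^{-2}$. So (3.12) is at most $Kp\tau$. □

We can now prove the main result.

**Theorem 3.6.** *Let $U$ be any statistic (2.1), with independent observations and bounded kernels, and let $G$ be its Gaussian chaos. Under the quantile coupling, for all $u\ge1$,*

$$\mathbb P\big(|U-G|>\varepsilon(u)\big)\le e^{-u},\qquad\varepsilon(u)=K\big(A_1u+Bu^{3/2}+Au^2\big), \tag{3.14}$$

*where $K$ is universal. Equivalently, up to the value of $K$, $W_p(U,G)\le\varepsilon(p)$ for all $p\ge1$.*

**Proof.** It suffices to show, for $p\ge2$ and $\sigma$ as in Theorem 3.1, that

$$W_p(U,U+\sigma\zeta)+W_p(G,G+\sigma\zeta)\le Kpb(p). \tag{3.15}$$

Indeed, Theorem 3.1 then gives $U\approx G$. Markov's inequality with $p=u\vee2$ yields (3.14), and integration yields the moments.

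Since $\sqrt p\,\sigma\le K(1+L/p)^{3/2}pb(p)$, we may assume that $L\ge2p$. Then $C\ge16\beta$ and $\beta\le\sigma\le KL^{3/2}\beta$.

*A subsample in which $U$ is almost linear.* Let $\iota_i=\mathbb E\langle\ell+HX,X_i\rangle^2$. Then $\iota_i\le\beta^2$ and $\sum\iota_i\ge C^2$. Select each index independently with probability $\beta/C$. By Chebyshev's and Markov's inequalities, with positive probability the selected set $I$ satisfies

$$\sum_{i\in I}\iota_i\ge\beta C/2,\qquad\|H_{II}\|_{HS}^2\le4\beta^2 .$$

Fix such a set. Let $J'$ be the projection of $\ell+HX_{I^c}$ on the blocks of $I$, and let $S=|J'|$. Then $s_0^2:=\mathbb ES^2\ge\beta C/4$, and

$$U=f(X_{I^c})+\langle J',X_I\rangle+\tfrac12\langle HX_I,X_I\rangle .$$

By (2.3), the last term has $L_p$ norm at most $Kpb(p)$.

*The variable $S$ is rarely small.* The variable $\langle J',\xi'\rangle$ has the law of $S\zeta$. Given $\xi'$, it is a constant plus a sum of independent terms indexed by $j\notin I$. Their expected third absolute moments add up to at most $KBs_0^2$.

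Replacing $X$ by $\xi$ turns it into a Gaussian polynomial of degree at most two and $L_2$ norm $s_0$. By the Carbery–Wright inequality [6], such a polynomial lies in $[-as_0,as_0]$ with probability at most $K\sqrt a$. Apply Lindeberg's replacement to a smooth bump of width $\epsilon^{1/4}s_0$. For $\beta/s_0\le\epsilon\le1$, this gives

$$\mathbb P(S\le\epsilon s_0)\le2\,\mathbb P(|\langle J',\xi'\rangle|\le\epsilon s_0)\le K\epsilon^{1/8}+K\epsilon^{-3/4}\beta/s_0\le K\epsilon^{1/8}.$$

Consequently

$$\mathbb E\big(s_0/(S+\beta)\big)^{1/9}\le K. \tag{3.16}$$

*Replacing the linear term.* Let $N_k=\sum_{i\in I}\mathbb E_i|\langle J',X_i\rangle|^{k+2}$. By Lemma 2.1, $\mathbb EN_k\le(Kb(k))^ks_0^2$. Jensen's inequality, Hölder's inequality and (3.16) give

$$\mathbb E\frac{N_p}{S^2+\beta^2}\le\mathbb E\Big(\frac{N_{20p}}{S^2+\beta^2}\Big)^{\frac1{20}}\le\Big(\frac{\mathbb EN_{20p}}{s_0^2}\Big)^{\frac1{20}}\Big(\mathbb E\Big(\frac{s_0^2}{S^2+\beta^2}\Big)^{\frac1{19}}\Big)^{\frac{19}{20}}\le(Kb(p))^p .$$

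Apply Lemma 3.5 given $X_{I^c}$, with $\tau=\beta+(N_p/(S^2+\beta^2))^{1/p}$. We obtain

$$W_p(U,U')\le Kpb(p),\qquad U'=f(X_{I^c})+S\zeta' .$$

The same bound then holds for $W_p(U+\sigma\zeta,U'+\sigma\zeta)$.

*Absorbing the noise.* Adding $\sigma\zeta$ to $U'$ amounts to changing $S$ into $\sqrt{S^2+\sigma^2}$. Hence, by (3.16),

$$W_p(U',U'+\sigma\zeta)\le\sqrt p\,\sigma\Big\|\frac\sigma{S+\sigma}\Big\|_p\le K\sqrt p\,\sigma\Big(\frac\sigma{s_0}\Big)^{1/(9p)}.$$

Since $\sigma/s_0\le Ke^{-L/3}$, this is at most $K(L/p)^{3/2}e^{-L/(27p)}pb(p)\le Kpb(p)$. This proves (3.15) for $U$.

For $G$, use the same set $I$. The linear term is already conditionally Gaussian, and the other steps are unchanged. □

The theorem gives tail bounds in both directions. Let $\lambda_+$ be the largest positive eigenvalue of $H$, or $0$ if there is none.

**Corollary 3.7.** *Under the assumptions of Theorem 3.6, for all $x\in\mathbb R$ and $u\ge1$,*

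$$\mathbb P(G>x+\varepsilon(u))-e^{-u}\le\mathbb P(U>x)\le\mathbb P(G>x-\varepsilon(u))+e^{-u}. \tag{3.17}$$

*In particular, $\mathbb P\big(U>C\sqrt{2u}+\lambda_+u+\varepsilon(u)\big)\le2e^{-u}$.*

*Moreover, consider any sequence of such statistics with $g_i=0$ and $\lambda_+>0$, and any sequence of levels $x$. Put $u=1-\log\mathbb P(G>x)$. If $\varepsilon(u)/\lambda_+\to0$, then $\mathbb P(U>x)/\mathbb P(G>x)\to1$.*

**Proof.** The bounds (3.17) follow from (3.14). Diagonalizing $H$ gives $\log\mathbb Ee^{yG}\le y^2C^2/(2-2y\lambda_+)$ for $0<y<1/\lambda_+$. Hence $\mathbb P(G>C\sqrt{2u}+\lambda_+u)\le e^{-u}$.

For the last claim, $G$ has an independent summand $\lambda_+\zeta^2/2$, whose tail is log-convex on $[0,\infty)$. So $\mathbb P(G>y+a)\ge\mathbb P(G>y)\,\mathbb P(\lambda_+\zeta^2>2a)$ for all $y$ and all $a>0$. Apply (3.17) at level $ju$, where $j\to\infty$ so slowly that $j^2\varepsilon(u)/\lambda_+\to0$. □

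None of the three terms of $\varepsilon$ can be dropped or given a smaller exponent. To see this, use $W_p(U,G)\ge|\,\|U\|_p-\|G\|_p|$ for large $p$.

- Let $U$ be a sum of $k=\lfloor\|\zeta\|_p^2/4\rfloor$ random signs. Then $A_1=1$, $A=B=0$, and $W_p\ge\sqrt k\|\zeta\|_p-k\ge p/K$.
- Multiply this sum by an independent normalized sum of $n$ signs, and let $n\to\infty$. Then $A_1=0$, $A\to0$, $B=1$, and $W_p\ge p^{3/2}/K$.
- Let $p=8k$, and let $U$ be the product of two independent centered binomial$(k,a^2)$ variables, with $a\le1/2$. Then $A_1=0$, $A\le1$, $Bp^{3/2}\le23ak^2$, and $W_p\ge k^2(\sqrt a/2-8a^2)$. Whatever constant multiplies $Bp^{3/2}$, a small fixed $a$ leaves an excess of order $p^2$.

We finish this section with the i.i.d. case. Let $g_i=0$ and $g_{i,j}=g$, where $g$ is a bounded symmetric degenerate kernel with eigenvalues $\gamma_k$. Put $B_g^2=\sup_t\mathbb Eg(t,T_1)^2$ and $G_\infty=\frac12\sum_k\gamma_k(\zeta_k^2-1)$. Then

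$$G=\frac12\sum_k\gamma_k\Big[\Big(\sum_i\xi_{i,k}\Big)^2-n\Big]-\frac12\sum_{i,k}\gamma_k(\xi_{i,k}^2-1).$$

The first term has the law of $nG_\infty$. The second has $L_p$ norm at most $Kp\sqrt nB_g$. Therefore, for all $n\geq2$ and $p\ge1$,

$$W_p(U/n,\,G_\infty)\le K\Big(\frac{B_g\,p^{3/2}}{\sqrt n}+\frac{\|g\|_\infty\,p^2}{n}\Big). \tag{3.18}$$

The example in [13] has $d$ equally likely cells, with $g=d\cdot1_{\text{same cell}}-1$. There $d-1+2U/n$ is Pearson's statistic. By (3.18), it can be coupled with a $\chi^2_{d-1}$ variable so that, for each $u\ge1$, the two differ by at most

$$K\Big(\sqrt{d/n}\;u^{3/2}+(d/n)\,u^2\Big)$$

with probability at least $1-e^{-u}$. This bound depends on $n$ and $d$ only through the expected count per cell.

## 4. The Poisson framework

Let $N$ be a Poisson process on $[0,t]$ with finite continuous compensator $\Lambda$, and let $M=N-\Lambda$. For bounded Borel functions $f_1$ and $f$, with $f$ symmetric, set

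$$Z_t=\int_0^tf_1\,dM+\int_0^t\int_0^{y^-}f(x,y)\,dM_x\,dM_y .$$

Let $G_t$ be the same expression with $M$ replaced by a Brownian motion run with the clock $\Lambda$.

**Theorem 4.1.** *The inequality (3.14) holds for the quantile coupling of $Z_t$ and $G_t$, with*
$$A_1=\|f_1\|_\infty,\qquad A=\|f\|_\infty,\qquad B^2=\sup_x\int_0^tf(x,y)^2d\Lambda_y .$$

**Proof.** Average the kernels over the cells of a finite partition of $[0,t]$, and set $f=0$ on the diagonal cells. This does not increase $A_1$, $A$ or $B$. As the mesh tends to zero, both integrals converge in $L_2$, since $\Lambda$ has no atoms.

For such step kernels, $Z_t$ is a multilinear polynomial in finitely many independent centered Poisson variables. Replace the variable of a cell of mass $a$ by a sum of $k$ centered Bernoulli$(a/k)$ variables. The result is a statistic (2.1) whose parameters are at most $A_1$, $A$ and $B$. As $k\to\infty$, it converges in law to $Z_t$, and its Gaussian chaos converges in law to $G_t$. Since (3.14) is stable under convergence in law, the theorem follows. □

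## 5. Concluding Remarks

Theorem 3.6 identifies the Gaussian part of (1.1) exactly, but it leaves the constant in front of $A_1$, $B$ and $A$ unspecified. When a numerical bound on the Poisson terms is required, the inequality of [13] is still needed.

The restriction to order two enters mainly through Lemma 3.4, which uses the spectrum of the constant Hessian $H$. In higher order the Hessian is random. We have not proved a version of that lemma with the exact dependence on $q$ in that case, and this is the step needed to obtain (3.14) with its sharp exponents in every order.
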